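\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathbb{X}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\data}{\mathbf{d}_{\rm obs}}
\newcommand{\Nd}{N_{\rm d}}
\newcommand{\dhell}{d_{\rm Hell}}
\newcommand{\good}{\Omega^{(m)}(\epsilon)}
\newcommand{\bad}{\Omega^{(m)}_\perp(\epsilon)}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Posterior Error Bound\\ for Data-Driven Model Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replacing the forward model of a Bayesian inverse problem by a reduced-order model changes the posterior distribution. Cui, Marzouk, and Willcox bounded this change, in the Hellinger distance, by an error threshold and the posterior probability of exceeding it. This paper gives a short, self-contained proof of their theorem. The proof has two steps. First, completing a square removes the need to compare the two normalizing constants. Second, the one remaining integrand is an increment of a bounded Lipschitz function, so the two data misfits need not be compared either. The constants are explicit, and the reduced-order model need only be measurable. A one-dimensional example shows that the dependence of the constants on the threshold has the best possible order.
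\end{abstract}

\noindent{\bf Key words:} model reduction; inverse problem; Hellinger distance; approximate Bayesian inference

\section{Introduction and motivation}

Sampling the posterior distribution of an inverse problem takes many evaluations of a forward model, and so this model is often replaced by a cheaper one. Cui, Marzouk, and Willcox \cite{CMW} build the replacement from posterior samples. Its error is then below a threshold $\epsilon$ except on a set $\bad$ of small posterior measure. Their main theorem \cite[Theorem 7]{CMW} states that, for bounded Lipschitz models and a given $\epsilon>0$, the full posterior $\pi$ and its approximation $\pi_m$ satisfy
\begin{equation}
\dhell(\pi,\pi_m)\le K_1\epsilon+K_2\,\mu\big(\bad\big)
\label{eq:main}
\end{equation}
for some $K_1,K_2>0$, where $\mu$ is the posterior measure. The same exceptional set was later used to analyze polynomial chaos surrogates \cite{YZ}.

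The proof in \cite{CMW} follows Stuart \cite[Theorem 4.6]{Stuart}. It first compares the two data misfits, and uses the result to compare the normalizing constants $Z$ and $Z_m$. It then splits the squared distance into a likelihood term and a normalization term, and estimates each in turn. This splitting also underlies the stability bounds in \cite[Theorem 5]{Sprungk} and \cite[Lemma A.8]{DMS}; see \cite{HSTZ} for posterior-weighted bounds and \cite{CL} for lower bounds. The shortest earlier route to \eqref{eq:main} that we know combines the misfit comparison of \cite{CMW} with a lemma of Cui and Tong \cite[Lemma A.2]{CT}. That lemma bounds $|\sqrt Z-\sqrt{Z_m}|$, and then the Hellinger distance, by the $L^2$ distance between the square roots of the unnormalized densities. Related estimates appear in \cite{CD} and \cite[Lemma 3.11]{WZ}.

Our proof makes neither of the two comparisons:
\begin{enumerate}
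\item The Hellinger distance is at most the $L^2$ distance from $\sqrt{\pi}$ to \emph{any} multiple of $\sqrt{\pi_m}$. We take the multiple in which $Z_m$ cancels. This gives the Hellinger estimate of \cite{CT} in one line, without its factor of $2$, and no normalization term arises.
\item The square root of the likelihood is a bounded Lipschitz function of the model output. This single fact handles the exceptional set and its complement, and it requires no bound on the reduced-order model.
\end{enumerate}

Both facts are elementary, and we do not claim either as new in isolation. The first rests on the classical view of Bhattacharyya's coefficient \cite{Bhat} as the cosine of an angle. Related expansions are used in \cite[Appendix B]{BMZW} to compare the masses of unnormalized densities, and in \cite[Appendix A.1]{PLSG} to link the Hellinger distance to the variance of square-root weights. Our contribution is the resulting proof of \eqref{eq:main}, together with a precise account of its constants.

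The constants matter because $\dhell\le1$, so that \eqref{eq:main} holds trivially with $K_1=1/\epsilon$. The substance of the proof in \cite{CMW} is an estimate of $\dhell^2$ by a constant times $\epsilon^2+\mu(\bad)$. We prove that estimate, and deduce \eqref{eq:main} with a $K_1$ that depends neither on $\epsilon$ nor on the reduced-order model. The constant $K_2$ can be made independent of either one of the two. We show that it cannot in general be made independent of both.

The paper proceeds as follows. Section 2 defines the two posterior distributions. Section 3 contains the whole proof of the theorem. Section 4 examines its sharpness and its consequences for approximate inference, and Section 5 concludes.

\section{Full and approximate posterior distributions}

This section fixes the notation, which is that of \cite{CMW}.

\subsection{Posterior formulation}

Let $\pi_0$ be a prior probability density on $\X\subset\mathbb{R}^{N_{\rm p}}$, and let $F:\X\to\mathbb{R}^{\Nd}$ be the forward model. The data $\data$ carry additive, centered Gaussian noise with positive definite covariance $\Sigma_e$. With $\|\cdot\|$ the Euclidean norm, the data misfit and the posterior density are
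\begin{equation}
\Phi(\vx)=\tfrac12\big\|\Sigma_e^{-1/2}\big(F(\vx)-\data\big)\big\|^2,
\qquad
\pi=\frac1Z\,e^{-\Phi}\pi_0,
\qquad
Z=\int_\X e^{-\Phi}\pi_0\,d\vx .
\label{eq:post}
\end{equation}
We write $\mu(A)=\int_A\pi\,d\vx$.

\subsection{Posterior approximation}

Putting a reduced-order model $F_m:\X\to\mathbb{R}^{\Nd}$ in place of $F$ in \eqref{eq:post} defines $\Phi_m$, $\pi_m$, and $Z_m$. The scaled output error is $\vt_m=\Sigma_e^{-1/2}(F-F_m)$. In \cite{CMW}, both models are assumed to be bounded and Lipschitz continuous. We need less.

\begin{assumption}
\label{assum}
The models $F$ and $F_m$ are measurable, and $F$ is bounded.
\end{assumption}

Thus $Z,Z_m\in(0,1]$, and $K=\sup_\X\Phi$ is finite. The Hellinger distance is given by
\begin{equation}
\dhell(\pi,\pi_m)^2=\frac12\int_\X\big(\sqrt{\pi}-\sqrt{\pi_m}\big)^2d\vx=1-\rho,
\qquad
\rho=\int_\X\sqrt{\pi\,\pi_m}\,d\vx .
\label{eq:hell}
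\end{equation}
Both integrals are nonnegative, so $0\le\rho\le1$.

\section{Error of the approximation}

We first recall the set on which the reduced-order model is accurate. A one-line proposition then leads to the theorem.

\begin{definition}[{\cite[Definition 4]{CMW}}]
For $\epsilon>0$, the $\epsilon$-feasible set and its complement are
\[
\good=\{\vx\in\X:\|\vt_m(\vx)\|_\infty\le\epsilon\},
\qquad
\bad=\X\setminus\good .
\]
\end{definition}

\begin{proposition}
\label{prop:scale}
For every $c\in\mathbb{R}$, we have $\dhell(\pi,\pi_m)^2\le\int_\X(\sqrt{\pi}-c\sqrt{\pi_m})^2\,d\vx$.
\end{proposition}

\begin{proof}
The integral equals $1-2c\rho+c^2=1-\rho^2+(c-\rho)^2\ge1-\rho$.
\end{proof}

\begin{theorem}
\label{thm}
Let Assumption \ref{assum} hold, and put $K_1=\sqrt{\Nd/Z}$. For every $\epsilon>0$,
\begin{equation}
\dhell(\pi,\pi_m)^2\le K_1^2\epsilon^2+e^K\mu\big(\bad\big).
\label{eq:square}
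\end{equation}
Consequently, \eqref{eq:main} holds with $K_2=e^K/(K_1\epsilon)$, which does not depend on $F_m$. For each fixed $F_m$, it also holds with a $K_2>0$ that does not depend on $\epsilon$.
\end{theorem}

\begin{proof}
Write $D=\dhell(\pi,\pi_m)$. Proposition \ref{prop:scale} with $c=\sqrt{Z_m/Z}$ gives
\begin{equation}
D^2\le\int_\X\big(e^{-\Phi/2}-e^{-\Phi_m/2}\big)^2\,\frac{\pi_0}{Z}\,d\vx .
\label{eq:one}
\end{equation}
The two exponentials are values of $g(\vv)=e^{-\|\vv\|^2/4}$ at points that differ by $\vt_m(\vx)$. We have $0<g\le1$ and $\|\nabla g(\vv)\|=se^{-s^2}\le1$, where $s=\|\vv\|/2$. Hence their squared difference is at most $\|\vt_m\|^2\le\Nd\epsilon^2$ on $\good$, and at most $1$ on $\bad$. The weight $\pi_0/Z=e^{\Phi}\pi$ has integral $1/Z$ and is at most $e^K\pi$. This proves \eqref{eq:square}.

Subtracting $K_1^2\epsilon^2$ from both sides of \eqref{eq:square} and dividing by $D+K_1\epsilon$, we obtain
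\[
D\le K_1\epsilon+\frac{e^K}{D+K_1\epsilon}\,\mu\big(\bad\big).
\]
So \eqref{eq:main} holds with $K_2=e^K/(K_1\epsilon)$. It also holds with $K_2=e^K/D$ if $D>0$, and with any $K_2>0$ if $D=0$.
\end{proof}

The second choice of $K_2$ involves the distance itself, so it serves only as an existence statement. For estimating the error as the reduced basis is enriched, one should use the first choice, or \eqref{eq:square} directly.

\section{Consequences for approximate Bayesian inference}

This section is not needed for the proof. Its first part shows that Theorem \ref{thm} cannot be strengthened to make both constants independent of both $\epsilon$ and $F_m$. Its second part considers the bias of posterior expectations, which is the use made of \eqref{eq:main} in \cite{CMW}.

\subsection{A one-dimensional example}

Take $\X=[0,\infty)$, $\pi_0(x)=e^{-x}$, $\Nd=1$, $\Sigma_e=1$, and $\data=0$. For $a\ge1$, set
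\begin{equation}
F(x)=0,\qquad F_m(x)=\psi(x-a),\qquad \psi(s)=\min\{2,\max\{0,s\}\}.
\label{eq:example}
\end{equation}
These models are bounded by $2$ and are $1$-Lipschitz, so they satisfy the assumption of \cite{CMW} uniformly in $a$. They also arise by Galerkin projection. Indeed, take the state equation $\vu=(1,x)^T$ and the observation operator $\mathbf{C}(\vu,x)=\psi(x-u_2/u_1)$ for $u_1>0$. The full output is $\psi(0)=0$. Projection onto the single snapshot $(1,a)^T$ gives the state $\frac{1+ax}{1+a^2}(1,a)^T$, whose output is $\psi(x-a)$.

\begin{proposition}
\label{prop:sharp}
In the example \eqref{eq:example}, for all $a\ge1$ and $\epsilon>0$,
\begin{equation}
\mu\big(\bad\big)\le e^{-a}
\qquad\text{and}\qquad
\dhell(\pi,\pi_m)\ge\tfrac18e^{-a/2}.
\label{eq:lower}
\end{equation}
If $\epsilon,K_1,K_2>0$ satisfy $K_1\epsilon\le1/32$ and \eqref{eq:main} holds for all $a\ge1$, then $K_2\ge1/(256K_1\epsilon)$.
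\end{proposition}

\begin{proof}
Here $\pi=\pi_0$, and $F_m=F=0$ on $[0,a]$. This gives the first inequality, and also $Z_m\ge1-e^{-1}$. For $x\ge a+2$ we have $\Phi_m=2$, so $\pi_m/\pi\le1/(e^2-e)<1/4$. Therefore
\[
\dhell(\pi,\pi_m)^2\ge\frac12\int_{a+2}^\infty\Big(1-\frac12\Big)^2e^{-x}\,dx=\frac{e^{-a}}{8e^2}\ge\frac{e^{-a}}{64}.
\]
For the last claim, choose $a$ with $e^{-a/2}=16K_1\epsilon$. Since $16K_1\epsilon\le1/2$, we have $a\ge2\log2>1$. Then \eqref{eq:main} and \eqref{eq:lower} give $2K_1\epsilon\le K_1\epsilon+256K_2K_1^2\epsilon^2$.
\end{proof}

Thus, for any fixed $K_1$, a constant $K_2$ that serves all these reduced-order models must grow at least like $1/\epsilon$ as $\epsilon\to0$. This is the order obtained in Theorem \ref{thm}.

\subsection{Bias of posterior expectations}

The adaptation in \cite{CMW} aims at the condition $\mu(\bad)\le\epsilon$, from which a Hellinger error proportional to $\epsilon$ is inferred there. This inference does not hold uniformly over reduced-order models. For $\epsilon\le e^{-1}$, the example with $a=\log(1/\epsilon)$ meets the condition and has error at least $\sqrt{\epsilon}/8$. By \eqref{eq:square}, the stronger condition $\mu(\bad)\le\epsilon^2$ does suffice.

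For bounded quantities of interest, the original condition still gives a bias of order $\epsilon$. This follows from a variant of the total variation bound in \cite[Theorem 8]{Sprungk}. Let $I(h)$ and $I_m(h)$ be the expectations of $h$ under $\pi$ and $\pi_m$.

\begin{proposition}
Under Assumption \ref{assum}, for every measurable $h:\X\to[0,1]$ and every $\epsilon>0$,
\[
|I(h)-I_m(h)|\le\frac{2\sqrt{\Nd}}{Z}\,\epsilon+e^K\mu\big(\bad\big).
\]
\end{proposition}

\begin{proof}
The function $h-I_m(h)$ is at most $1$ in absolute value and integrates to zero against $e^{-\Phi_m}\pi_0$. Hence
\[
|I(h)-I_m(h)|
=\Big|\int_\X\big(h-I_m(h)\big)\big(e^{-\Phi}-e^{-\Phi_m}\big)\frac{\pi_0}{Z}\,d\vx\Big|
\le\int_\X\big|e^{-\Phi}-e^{-\Phi_m}\big|\,\frac{\pi_0}{Z}\,d\vx .
\]
On $\good$ we have $|e^{-\Phi}-e^{-\Phi_m}|\le2|e^{-\Phi/2}-e^{-\Phi_m/2}|\le2\sqrt{\Nd}\,\epsilon$. On $\bad$ the same quantity is at most $1$. Integrating as in the proof of Theorem \ref{thm} gives the result.
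\end{proof}

\section{Conclusion}

We have proved the posterior error bound of Cui, Marzouk, and Willcox by completing a square and estimating one integral. The argument compares neither the normalizing constants nor the data misfits, and it applies to any measurable surrogate of a bounded forward model. Its explicit constants have the optimal order in the threshold. They also show how small the exceptional set should be: posterior measure $\epsilon^2$ ensures a Hellinger error of order $\epsilon$, while posterior measure $\epsilon$ already ensures a bias of that order for bounded quantities of interest.

\end{document}
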